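# When does maximizing skew recover an evolving population from short reads?

Claude

*Autonomous unpublished manuscript*

Table 1

Notes

1. Theoretical results
2. The double-mutant experiment and the entry of new genotypes
3. Practical implications and limits
4. Comparisons to related results

References

## Table 1

What noiseless short reads determine about a population of $G$ genotypes, when $G$ is unknown

| Data | True population | Conclusion | Theorem |
|---|---|---|---|
| All times | Generic fitnesses | Every false reconstruction has at least $G^2$ genotypes and multiplies all true selection coefficients by one integer | 1 |
| All times | Generic fitnesses, and two genotypes differ in just one read segment | No false reconstruction exists | 1 |
| All times | Fitness ratios all distinct | The truth has strictly the largest skew at every time | 4 |
| Any $T\ge C(R/\gamma)\log_2(1/\lambda)$ timepoints* | Fitness ratios all distinct | The same, for every gene length | 7 |
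| $T\le c\,R/\gamma$ timepoints* | An explicit family with $G=4$ | A false reconstruction has larger skew | 8 |

\* $R$ bounds the range of log-fitness in the truth and in the reconstruction, $\gamma$ is the smallest gap between true log-fitness ratios, and $\lambda$ is the smallest true frequency. The constants $C$ and $c$ are absolute.

## Note 1 | Theoretical results

The Evoracle method of Shen, Zhao and Liu [1] fits a model of natural selection to short reads, and rewards reconstructions whose genotype frequencies are skewed. They justify the reward by showing that selection tends to increase skew. That argument compares one population at two times. A regularizer, however, must compare two populations at one time, both of which obey selection and fit the reads. We ask which false populations fit the reads, and whether skew prefers the truth to all of them.

Theorem 1 describes the false populations. For generic fitnesses, short reads determine the selection coefficients up to a common integer factor. One pair of genotypes that differ in a single read segment removes all ambiguity.

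Lemmas 2 and 3 lead to theorem 4, which says that the true frequency vector majorizes that of every false population, at every time. Maximum skew and minimum entropy therefore both select the truth.

Lemmas 5 and 6 lead to our main result, theorem 7. Maximizing skew recovers the truth exactly from finitely many timepoints, and stably under noise. The number of timepoints does not depend on the length of the gene or on the number of proposed genotypes. Theorem 8 shows that this number is optimal up to a constant factor when the smallest frequency is bounded below.

### Definitions and setup

A gene is divided into $L$ read segments, and a genotype is a choice of one allele in each. An *event* $m$ is a segment together with an allele. The 0/1 vector $\boldsymbol b_g$ lists the events in genotype $g$; it is a column of the measurement matrix $\boldsymbol B$ of [1]. Genotypes $g$ and $g'$ differ in $d(g,g')=L-\boldsymbol b_g^T\boldsymbol b_{g'}$ segments.

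A *population* is a finite set $S$ of distinct genotypes with abundances $a_g>0$ and log-fitnesses $s_g=\log w[g]$. The selection recurrence of [1], solved and extended to real $t$, gives the frequencies and reads

$$x_t[g]=\frac{a_ge^{s_gt}}{Z(t)},\qquad Z(t)=\sum_{g\in S}a_ge^{s_gt},\qquad \boldsymbol y_t=\sum_{g\in S}x_t[g]\,\boldsymbol b_g. \tag{1}$$

We identify populations that differ by rescaling $\boldsymbol a$ or adding a constant to $\boldsymbol s$. Absent genotypes have frequency zero. The *range* of a population is $\max s_g-\min s_g$. The entry of new genotypes is considered in Note 2.

Unprimed symbols refer to the *truth*, which has $G\ge2$ genotypes. Primed symbols refer to a *competitor*, which may have any number of genotypes and may have tied fitnesses. A *twin* is a competitor, different from the truth, with $\boldsymbol y'_t=\boldsymbol y_t$ for all $t$. Agreement at $G|S'|$ times already implies agreement at all times, because each coordinate of $ZZ'(\boldsymbol y'-\boldsymbol y)$ is a sum of at most $G|S'|$ real exponentials.

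The *gap* of the truth is

$$\gamma=\min\big\{|(s_i-s_j)-(s_{i'}-s_{j'})| : i,j,i',j'\in S,\ i\ne j,\ (i',j')\neq(i,j)\big\}. \tag{2}$$

We allow $i'=j'$, so $|s_i-s_j|\ge\gamma$ whenever $i\ne j$. Positive gap means that the ratios $w[i]/w[j]$, $i\neq j$, are distinct. This holds for almost every fitness vector.

Given a list of $n$ proposed genotypes containing $S\cup S'$, the skew is, as in [1],

$$\operatorname{skew}(\boldsymbol x)=\|\boldsymbol x-1/n\|_3^3 .$$

Let $\operatorname{top}_r(\boldsymbol x)$ be the largest total frequency of at most $r$ genotypes. A frequency vector $\boldsymbol x$ *majorizes* $\boldsymbol x'$ if $\operatorname{top}_r(\boldsymbol x)\ge\operatorname{top}_r(\boldsymbol x')$ for every $r$.

The remaining definitions assume $\gamma>0$. If $S\subseteq S'$, the reconstruction error at time $t$ is

$$\operatorname{err}_t=\min\Big\{1,\ \|\boldsymbol x'_t-\boldsymbol x_t\|_1+\gamma^{-1}\max_{i,j\in S}|(s'_i-s'_j)-(s_i-s_j)|\Big\}.$$

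Otherwise we set $\operatorname{err}_t=1$. The error vanishes only for the truth.

In the lemmas we fix $t$ and write $x_i=x_t[i]$ and $x'_g=x'_t[g]$. We let $\lambda>0$ be a lower bound on the true frequencies, so that $\lambda\le1/G\le1/2$. Put

$$\mu=1-\operatorname{top}_G(\boldsymbol x').$$

Writing $\delta_\sigma$ for a unit mass at $\sigma$, define for each event the signed measure

$$\nu_m=\sum_{g\in S'}\sum_{i\in S}x'_gx_i\,(b_g[m]-b_i[m])\,\delta_{s'_g+s_i}. \tag{3}$$

For real $z$, equation 1 gives

$$\int e^{z\sigma}\,d\nu_m(\sigma)=\Big(\sum_gx'_ge^{zs'_g}\Big)\Big(\sum_ix_ie^{zs_i}\Big)\big(y'_{t+z}[m]-y_{t+z}[m]\big). \tag{4}$$

In particular, every $\nu_m$ vanishes for a twin.

Let $\rho=\gamma/8$, and let $\psi$ be any bounded even probability density supported in $[-\rho,\rho]$. We measure misfit by

$$\eta=\max_m\max\big\{|\nu_m(\mathbb R)|,\ \gamma\|\nu_m*\psi\|_\infty\big\}.$$

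For every integrable $f$ we then have

$$\Big|\int (f*\psi)\,d\nu_m\Big|\le\eta\,\|f\|_1/\gamma. \tag{5}$$

### Theoretical properties

**Theorem 1 (A false reconstruction multiplies selection by an integer)** *Label the true genotypes $1,\dots,G$, and suppose that $s_2-s_1,\dots,s_G-s_1$ are linearly independent over $\mathbb Q$. Let $d$ be the smallest distance between two true genotypes. For each twin there is an integer $k$ with $2\le k\le2^{d-1}$ such that, after adding a constant to $\boldsymbol s'$:*

*(a) Every true genotype $i$ belongs to the twin, and $s'_i=ks_i$.*

*(b) Every log-fitness in the twin equals $\alpha\cdot\boldsymbol s$ for some $\alpha\in\mathbb Z_{\ge0}^G$ with coordinate sum $k$. There are real numbers $h_\beta$ such that, for all such $\alpha$,*

$$\sum_{g:\ s'_g=\alpha\cdot\boldsymbol s}a'_g\boldsymbol b_g=\sum_{i:\ \alpha_i>0}h_{\alpha-e_i}\,a_i\boldsymbol b_i, \tag{6}$$

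*where $e_i$ is the $i$-th unit vector.*

*(c) The twin has at least $G+(k-1)G(G-1)\ge G^2$ genotypes.*

*Conversely, any population satisfying (b) has the same reads as the truth. There is no twin if $d=1$. There is a twin with exactly $G^2$ genotypes if $2^d>G(G-1)$.*

**Remarks.** The integer arises because a genotype has only one fitness, so a competitor cannot use it twice.

The bound on $k$ is attained for every $d$ when $G=2$. Rescale and shift time so that the two true genotypes have weights $1$ and $e^t$, and give them weights $1$ and $e^{kt}$ in the competitor. Their other $2^d-2$ recombinants form $2^{d-1}-1$ complementary pairs. For each $0<r<k$, give weight $e^{rt}$ to both members of a new pair. The reads are unchanged.

**Proof.** Add a constant to $\boldsymbol s$ so that $s_1,\dots,s_G$ are themselves rationally independent. Extend them to a basis of the rational span of all log-fitnesses in both populations. After clearing denominators, all the exponential sums below lie in a ring of Laurent polynomials, in which each $e^{s_it}$ is a power of its own variable. This ring has unique factorization.

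Put $\boldsymbol U=Z\boldsymbol y$ and $\boldsymbol U'=Z'\boldsymbol y'$, so that $Z\boldsymbol U'=Z'\boldsymbol U$. Choose an event $m$ carried by some but not all true genotypes. The nonzero polynomials $U[m]$ and $Z-U[m]$ use disjoint sets of variables, so they are coprime. Hence $Z$ divides $Z'$, and

$$Z'=hZ,\qquad \boldsymbol U'=h\boldsymbol U,\qquad h(t)=\sum_{\sigma\in E}h_\sigma e^{\sigma t},$$

where $E$ is finite and $h_\sigma\neq0$ exactly for $\sigma\in E$. We make no assumption on the signs of the $h_\sigma$. Comparing coefficients gives, for every real $\sigma$,

$$\sum_{g:\ s'_g=\sigma}a'_g\boldsymbol b_g=\sum_jh_{\sigma-s_j}a_j\boldsymbol b_j. \tag{7}$$

Call a move from $\sigma\in E$ to $\sigma+s_i-s_j\in E$, with $j\ne i$, an *$i$-step*. By rational independence, a sequence of $i$-steps never revisits a point. It can therefore be continued until it reaches an *$i$-terminal* point, from which no $i$-step leaves.

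If $\sigma$ is $i$-terminal, the right side of equation 7 at $\sigma+s_i$ is a nonzero multiple of $\boldsymbol b_i$. The left side has positive weights, so it involves genotype $i$ alone. Thus $i\in S'$ and $s'_i=\sigma+s_i$. It follows that there is exactly one $i$-terminal point, and that every point of $E$ leads to it by $i$-steps.

In particular, the points of $E$ can be written as $c+\beta\cdot\boldsymbol s$, with one constant $c$ and integer vectors $\beta$ that have a common coordinate sum. Translate these vectors so that every coordinate has minimum zero, and call the common sum $k-1$. Shift $\boldsymbol s'$ so that $c=0$. An $i$-step increases only coordinate $i$, so the $i$-terminal point minimizes every other coordinate. It is therefore $(k-1)e_i$. This proves (a) and (b). If $k=1$, equation 6 says that the competitor is the truth, so a twin has $k\ge2$.

Fix $i\neq j$. The path of $i$-steps from $(k-1)e_j$ to $(k-1)e_i$ visits every lattice point on the segment between them. For $\alpha=re_i+(k-r)e_j$ with $0<r<k$, the right side of equation 6 is thus $c_1\boldsymbol b_i+c_2\boldsymbol b_j$ with $c_1,c_2\ne0$. Both coefficients are positive, as one sees at a segment where $i$ and $j$ differ. This fitness class therefore contains at least two genotypes, and each agrees with $i$ or $j$ in every segment. By (a), none is a true genotype.

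Summing over $r$ and over pairs gives (c). Counting the recombinants available to one pair gives $2(k-1)\le2^{d(i,j)}-2$. Hence $k\le2^{d-1}$, which excludes twins when $d=1$.

For the converse, (b) gives $\boldsymbol U'=h\boldsymbol U$. Summing over the alleles of one segment gives $Z'=hZ$, so the reads agree.

Finally, assign each segment independently and uniformly to one of two blocks. A given pair of true genotypes agrees on a whole block with probability at most $2^{1-d}$. If $2^d>G(G-1)$, some assignment makes both blocks distinguish all pairs. Join the first block of $i$ to the second block of $j$, with abundance $a_ia_j$ and log-fitness $s_i+s_j$. These $G^2$ genotypes are distinct and have frequencies $x_t[i]x_t[j]$, so they form a twin. ∎

**Lemma 2 (One allele trajectory limits how concentrated a competitor can be)** *If $\gamma>0$, then for every competitor and every $r$,*

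$$\operatorname{top}_r(\boldsymbol x')\le\operatorname{top}_r(\boldsymbol x)+\eta\lambda^{-3}.$$

**Proof.** We may assume $r\le G$. Choose an event $m$ that splits the truth into nonempty sets $P$ of carriers and $Q$ of non-carriers. Let $P'$ and $Q'$ be the corresponding sets in the competitor. Then

$$\nu_m=\sum_{g\in P',\,i\in Q}x'_gx_i\,\delta_{s'_g+s_i}-\sum_{g'\in Q',\,j\in P}x'_{g'}x_j\,\delta_{s'_{g'}+s_j}.$$

The total frequencies $q$ of $Q$ and $q'$ of $Q'$ satisfy $q\ge\lambda$ and $|q'-q|=|\nu_m(\mathbb R)|\le\eta$.

Let $H\subseteq P'$ have at most $G$ elements. Let $f$ be the indicator of the $\rho$-neighborhood of the points $s'_g+s_i$ with $g\in H$ and $i\in Q$. Then $\|f\|_1\le\gamma G^2/4$. The function $f*\psi$ takes values in $[0,1]$, equals 1 at these points, and vanishes farther than $2\rho$ from them. Equation 5 gives

$$q\sum_{g\in H}x'_g\le\sum_{g'\in Q'}x'_{g'}\sum_{j\in J(g')}x_j+G^2\eta/4,$$

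where $J(g')$ consists of the $j\in P$ such that

$$|(s'_{g'}-s'_g)-(s_i-s_j)|\le2\rho\quad\text{for some }g\in H,\ i\in Q.$$

For fixed $g$ and $g'$, at most one pair $(i,j)$ qualifies, because $4\rho<\gamma$. Hence $|J(g')|\le|H|$. Dividing by $q$, and using $1+G^2/4\le G^2/2\le\lambda^{-2}/2$, we obtain

$$\sum_{g\in H}x'_g\le\operatorname{top}_{|H|}(\boldsymbol x|_P)+\eta\lambda^{-3}/2.$$

The same argument applies with carriers and non-carriers exchanged. Split any set of at most $r$ competitor genotypes into carriers and non-carriers, and add the two bounds. ∎

**Lemma 3 (A well-fitting competitor concentrated on $G$ genotypes is close to the truth)** *If $\gamma>0$, then $\operatorname{err}_t\le6\lambda^{-3}(\mu+\eta)$.*

**Proof.** Put $\theta=\mu+\eta$. Since $\operatorname{err}_t\le1$, we may assume $\theta<\lambda^3/4$. Let $H$ consist of the $G$ most frequent genotypes of the competitor, or all of them if there are fewer. Suppose that $|f|\le1$ and that $f$ is supported in an interval of length at most $\gamma$. The terms of equation 3 with $g\notin H$ have total variation at most $\mu$, so

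$$\Big\|\sum_{g\in H,\,j\in S}x'_gx_j\,(f*\psi)(s'_g+s_j)\,(\boldsymbol b_g-\boldsymbol b_j)\Big\|_\infty\le\theta. \tag{8}$$

*Step 1: Frequent genotypes are true.* Let $o\in H$ satisfy $x'_o\ge\lambda^2/4$. For each $i\in S\setminus\{o\}$, put $\sigma_i=s'_o+s_i$ and choose an event $m_i$ carried by $o$ but not by $i$. Apply equation 8 to the indicator of $[\sigma_i-\rho,\sigma_i+\rho]$.

In coordinate $m_i$, the pair $(o,i)$ contributes at least $\lambda^3/4>\theta$. Some pair $(g(i),j(i))\in H\times S$ must therefore contribute negatively. For this pair, $j(i)$ carries $m_i$ and $g(i)$ does not. In particular $j(i)\ne i$, and

$$|(s'_{g(i)}-s'_o)-(s_i-s_{j(i)})|\le2\rho. \tag{9}$$

The numbers $s_i-s_{j(i)}$ are at least $\gamma$ from each other and from zero. Hence $o$ and the $g(i)$ are all distinct. Since $|H|\le G$, we conclude that $o\in S$, that $|H|=G$, and that $i\mapsto g(i)$ is a bijection from $S\setminus\{o\}$ onto $H\setminus\{o\}$.

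*Step 2: The bijection is the identity.* Now take $o$ to be the most frequent competitor genotype, so that $x'_o\ge(1-\mu)/G\ge\lambda/2$.

We claim that $(o,i)$ and $(g(i),j(i))$ are the only pairs $(g,j)\in H\times S$ with $|s'_g+s_j-\sigma_i|\le4\rho$. If $g=o$, then $|s_j-s_i|\le4\rho$, so $j=i$. If $g=g(i')$, then equation 9 puts $s_{i'}-s_{j(i')}$ within $6\rho<\gamma$ of $s_i-s_j$, so $(i',j(i'))=(i,j)$. This proves the claim.

Write $A_i=x'_ox_i\ge\lambda^2/2$ and $A'_i=x'_{g(i)}x_{j(i)}$. Equation 8, applied to the indicator of $[\sigma_i-3\rho,\sigma_i+3\rho]$, becomes

$$\|A_i(\boldsymbol b_o-\boldsymbol b_i)+A'_i(\boldsymbol b_{g(i)}-\boldsymbol b_{j(i)})\|_\infty\le\theta. \tag{10}$$

Coordinate $m_i$ gives $|A_i-A'_i|\le\theta$, so $x'_{g(i)}\ge A'_i\ge\lambda^2/4$. Step 1 thus applies to every element of $H$, and $H=S$.

Replacing $A'_i$ by $A_i$ in equation 10 shows that the integer vector $\boldsymbol b_o-\boldsymbol b_i+\boldsymbol b_{g(i)}-\boldsymbol b_{j(i)}$ has norm at most $2\theta/A_i<1$. It is therefore zero. Its inner product with $\boldsymbol b_o$ gives

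$$d(o,g(i))=d(o,i)+d(o,j(i)).$$

Sum over $i\ne o$. Because $i\mapsto g(i)$ permutes $S\setminus\{o\}$, the distances $d(o,j(i))$ sum to zero. Hence $j(i)=o$, and then $g(i)=i$.

*Step 3: Frequencies and fitnesses agree.* We now have $|x'_ox_i-x'_ix_o|\le\theta$. With $\kappa=x'_o/x_o$, this gives $\sum_{i\in S}|x'_i-\kappa x_i|\le\theta\lambda^{-2}$, and so $|\kappa-1|\le\mu+\theta\lambda^{-2}$. Therefore

$$\|\boldsymbol x'-\boldsymbol x\|_1\le2\mu+2\theta\lambda^{-2}\le3\theta\lambda^{-2}.$$

Next take $f(\sigma)=(\sigma-\sigma_i)/\gamma$ for $|\sigma-\sigma_i|\le3\rho$, and $f=0$ elsewhere. Since $\psi$ is even, $f*\psi=f$ within $2\rho$ of $\sigma_i$. Coordinate $m_i$ of equation 8 gives

$$\gamma^{-1}|(s'_i-s'_o)-(s_i-s_o)|\le\theta/A'_i\le4\theta\lambda^{-2}.$$

Altogether, $\operatorname{err}_t\le11\theta\lambda^{-2}\le6\theta\lambda^{-3}$. ∎

**Theorem 4 (The truth majorizes every twin at every time)** *Suppose $\gamma>0$. For every twin and every $t$, the vector $\boldsymbol x_t$ majorizes $\boldsymbol x'_t$ and is not a rearrangement of it. Consequently, on any list containing both populations,*

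$$\sum_g\phi(x_t[g])>\sum_g\phi(x'_t[g])$$

*for every continuous strictly convex $\phi$ on $[0,1]$. In particular, the truth has strictly larger skew and strictly smaller entropy.*

**Remarks.** The truth need not be skewed, or sorted by fitness. The conclusion holds even at a time when its $G$ frequencies are equal. Note 2 shows that the hypothesis $\gamma>0$ cannot be dropped.

**Proof.** A twin has $\eta=0$, so lemma 2 gives majorization. It also has $\operatorname{err}_t>0$, so lemma 3 gives $\operatorname{top}_G(\boldsymbol x'_t)<1=\operatorname{top}_G(\boldsymbol x_t)$. The inequality for $\phi$ is the strict form of the Hardy–Littlewood–Pólya majorization inequality [2]. ∎

**Lemma 5 (Extra genotypes cost skew at a linear rate)** *If $\gamma>0$, then*

$$\operatorname{skew}(\boldsymbol x)-\operatorname{skew}(\boldsymbol x')\ge\lambda^3\mu/50-3\eta\lambda^{-3}.$$

**Proof.** Put $c=1/n$ and

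$$\Gamma(u)=\sum_g(x_g-u)_+-\sum_g(x'_g-u)_+ .$$

Apply Taylor's formula with integral remainder to $|v-c|^3$ at $v=0$. The constant and linear terms cancel between the two populations, leaving

$$\operatorname{skew}(\boldsymbol x)-\operatorname{skew}(\boldsymbol x')=\int_0^1 6|u-c|\,\Gamma(u)\,du. \tag{11}$$

Since $\sum_g(x'_g-u)_+=\max_{r\ge0}(\operatorname{top}_r(\boldsymbol x')-ru)$, and likewise for $\boldsymbol x$, lemma 2 gives $\Gamma\ge-\eta\lambda^{-3}$ on $[0,1]$.

For $u\le\lambda/2$ we have $\sum_g(x_g-u)_+=1-Gu$. The quantity $\operatorname{top}_r(\boldsymbol x')-ru$ is at most

$$\begin{cases}1-Gu-u,& r>G,\\ 1-Gu-\mu,& r=G,\\ 1-Gu-(G-r)(\lambda-u)+\eta\lambda^{-3},& r<G,\end{cases}$$

where the last case uses lemma 2. Hence, on this interval,

$$\Gamma(u)\ge\min(u,\mu)-\eta\lambda^{-3}\ge u\mu-\eta\lambda^{-3}.$$

Insert these bounds in equation 11. The lemma follows from $\int_0^16|u-c|\,du\le3$ and

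$$\int_{\lambda/4}^{\lambda/2}6u|u-c|\,du\ge\frac{6\lambda}{4}\cdot\frac{\lambda^2}{64}\ge\frac{\lambda^3}{50}.\qquad∎$$

**Remarks.** Some calculations in [1] use the signed sum $\sum_g(x_g-c)^3$. This subtracts $12\int_0^c(c-u)\Gamma(u)\,du$ from equation 11. Since $\Gamma(u)\le\mu$ for $u\le\lambda$, the loss is at most $6c^2\mu$ when $c\le\lambda$. For lists with $n\ge25\lambda^{-3/2}$, the lemma therefore holds for the signed sum with 100 in place of 50.

**Lemma 6 (Finitely many timepoints control the misfit)** *Suppose that $\gamma>0$ and that both populations have range at most $R$. Let $t_1<\dots<t_T$ be timepoints such that all true frequencies are at least $\lambda$ on $[t_1,t_T]$, and*

$$T\ge5100\,(R/\gamma)\log_2(1/\lambda). \tag{12}$$

*Put $\varepsilon=\max_j\|\boldsymbol y'_{t_j}-\boldsymbol y_{t_j}\|_\infty$. For a suitable $\psi$ and every $t\in[t_1,t_T]$,*

$$\eta\le\lambda^9\operatorname{err}_t/2400+K_1\varepsilon,$$

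*where $K_1$ depends only on $R$, $\gamma$, $\lambda$ and the timepoints.*

**Remarks.** The part of the misfit that the timepoints cannot see is bounded by a small multiple of the error itself. This is what makes recovery exact.

**Proof.** Rescale time so that $\gamma=1$ and hence $R\ge1$. Move the origin of time to $t$, and shift the log-fitnesses of each population into $[-R/2,R/2]$. These operations, with the corresponding rescaling of $\psi$, preserve $\eta$ and $\operatorname{err}_t$.

The ratio of two true frequencies stays in $[\lambda,1/\lambda]$, and its logarithm changes at a constant rate of magnitude at least 1. Therefore $|t_j|\le2\ln(1/\lambda)$. Put

$$N=\lceil42\log_2(1/\lambda)\rceil,\qquad\Omega=16N.$$

Then $N\ge42$, all $|t_j|\le\Omega$, and $T\ge117RN$.

Fix $m$ and let $D(z)=\int e^{z\sigma}d\nu_m(\sigma)$ for complex $z$. We claim that

$$|D(z)|\le\operatorname{err}_t\,(1+|z|)\,e^{R|\operatorname{Re}z|}. \tag{13}$$

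This is immediate if $\operatorname{err}_t=1$. Otherwise $S\subseteq S'$, and replacing $\boldsymbol x'$ by $\boldsymbol x$ in equation 3 changes $D(z)$ by at most $\|\boldsymbol x'-\boldsymbol x\|_1e^{R|\operatorname{Re}z|}$. What remains is

$$\sum_{\{i,j\}\subseteq S}x_ix_j\,(b_i[m]-b_j[m])\big(e^{z(s'_i+s_j)}-e^{z(s'_j+s_i)}\big).$$

The last factor has modulus at most $|z|\,|(s'_i-s'_j)-(s_i-s_j)|\,e^{R|\operatorname{Re}z|}$. This proves the claim.

Let $I$ be the polynomial of degree less than $T$ that interpolates $D$ at the timepoints. Equation 4 gives $|D(t_j)|\le e^{R\Omega}\varepsilon$. If $\Delta$ is the smallest spacing between timepoints, Lagrange's formula gives

$$|I(z)|\le K_0\varepsilon\quad\text{for }|z|\le\Omega,\qquad K_0=Te^{R\Omega}(2\Omega/\Delta)^{T-1}.$$

On the same disc, Hermite's remainder formula reads

$$D(z)-I(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=5\Omega}\frac{D(\zeta)}{\zeta-z}\prod_{j=1}^T\frac{z-t_j}{\zeta-t_j}\,d\zeta .$$

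Each factor in the product has modulus at most $1/2$. By equation 13 and $e^{80}<2^{116}$,

$$|D(z)|\le K_0\varepsilon+\tfrac54(1+80N)\,e^{80RN}2^{-T}\operatorname{err}_t\le K_0\varepsilon+102N2^{-N}\operatorname{err}_t. \tag{14}$$

Taking $z=0$ bounds $|\nu_m(\mathbb R)|$.

Choose $\psi$ to be the $N$-fold convolution of the uniform density on $[-1/(8N),1/(8N)]$. Its Fourier transform satisfies $|\hat\psi(\xi)|\le\min\{1,(8N/|\xi|)^N\}$. Use equation 14 for $|\xi|\le\Omega$ and equation 13 for $|\xi|>\Omega$. Fourier inversion gives

$$\begin{aligned}\|\nu_m*\psi\|_\infty&\le\frac1{2\pi}\int|D(\mathrm i\xi)|\,|\hat\psi(\xi)|\,d\xi\\&\le\frac\Omega\pi\big(K_0\varepsilon+102N2^{-N}\operatorname{err}_t\big)+\frac{2\Omega^22^{-N}}{\pi(N-2)}\operatorname{err}_t\\&\le\Omega K_0\varepsilon+600N^22^{-N}\operatorname{err}_t.\end{aligned}$$

Finally, $\lambda^9\ge2^{-9N/42}$, and $2400\cdot600N^2\le2^{33N/42}$ for all $N\ge42$. The lemma follows with $K_1=\Omega K_0$. ∎

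**Theorem 7 (Maximizing skew gives exact and stable recovery from finitely many timepoints)** *Let the truth have gap $\gamma>0$, range at most $R$, and frequencies at least $\lambda$ on $[t_1,t_T]$. Suppose that the number of timepoints satisfies equation 12. Then every competitor of range at most $R$ satisfies, at every $t\in[t_1,t_T]$,*

$$\operatorname{skew}(\boldsymbol x'_t)\le\operatorname{skew}(\boldsymbol x_t)-\frac{\lambda^6}{600}\operatorname{err}_t+K\max_j\|\boldsymbol y'_{t_j}-\boldsymbol y_{t_j}\|_\infty. \tag{15}$$

*The constant $K$ depends only on $R$, $\gamma$, $\lambda$ and the timepoints. In particular, the truth is the unique maximizer of skew among all populations of range at most $R$ that match the reads at these timepoints.*

**Remarks.** Neither $T$ nor $K$ depends on $L$ or $n$, so the list may contain every possible genotype. The timepoints may be spaced arbitrarily.

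Suppose that the observed reads are within $\varepsilon_0$ of the true reads. Consider any reconstruction of range at most $R$ that fits the observations within $\varepsilon_0$ and whose skew, summed over timepoints, is at least that of the truth. Summing equation 15 shows that its average error over the timepoints is at most $1200K\lambda^{-6}\varepsilon_0$.

**Proof.** Lemma 3 gives $\mu\ge\lambda^3\operatorname{err}_t/6-\eta$. Substituting in lemma 5,

$$\operatorname{skew}(\boldsymbol x_t)-\operatorname{skew}(\boldsymbol x'_t)\ge\lambda^6\operatorname{err}_t/300-4\eta\lambda^{-3}.$$

Lemma 6 now gives equation 15 with $K=4K_1\lambda^{-3}$. ∎

**Theorem 8 (Maximizing skew can require order $R/\gamma$ timepoints)** *Fix $R,\gamma>0$ and any $T$ timepoints in $[0,1/R]$, where $1\le T\le10^{-4}R/\gamma$. For every sufficiently large even $L$, there are a truth and a competitor, both of range at most $R$, such that:*

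*(a) The truth has four genotypes, gap $\gamma$, and frequencies at least $1/5$ on $[0,1/R]$.*

*(b) The competitor matches the reads exactly at all $T$ timepoints.*

*(c) On every list containing both populations, the competitor has strictly larger skew throughout $[0,1/R]$.*

**Remarks.** For this same truth and window, theorem 7 guarantees recovery from $O(R/\gamma)$ timepoints. The two bounds match up to a constant factor.

We use the following inequality of Borwein and Erdélyi [3]. If $F$ is a real linear combination of a constant and $T$ real exponentials, and $a<\sigma<b$, then

$$|F'(\sigma)|\le\frac{2T-1}{\min(\sigma-a,\,b-\sigma)}\max_{[a,b]}|F|. \tag{16}$$

**Proof.** Rescale so that $R=1$. Use binary alleles. The true genotypes are the four words that are constant on each half of the gene, which we label $00,01,10,11$. Give them equal abundances and log-fitnesses $0,\gamma,4\gamma,6\gamma$. The positive differences are $\gamma,2\gamma,\dots,6\gamma$, each occurring once, so the gap is $\gamma$. All true frequencies lie in $[0.249,0.251]$ on $[0,1]$. This proves (a).

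Let $\mathcal E$ be the span of the functions $\sigma\mapsto e^{t_j\sigma}$. Say that two measures *agree* if they have the same integrals on $\mathcal E$. By equation 16, each true genotype $i$ and each $F\in\mathcal E$ satisfy

$$|F(s_i)-F(0)|\le96T\gamma\max_{[-1/4,1/4]}|F|.$$

The dual unit ball of the finite-dimensional space $\mathcal E$ is the convex hull of the signed point evaluations. Hence $\delta_{s_i}-\delta_0$ agrees with a finitely supported signed measure $\kappa_i$ on $[-1/4,1/4]$ of total variation at most $96T\gamma$.

Let $h_0$ be a positive measure of mass $T\gamma$ with $T+100$ atoms in that interval. Put

$$h=h_0+\sum_i|\kappa_i|*\delta_{-s_i},\qquad\pi_i=\kappa_i+h*\delta_{s_i}.$$

Each $\pi_i$ is positive, has at least $T+100$ atoms, is supported in $[-1/2,1/2]$, and has mass at most $481T\gamma$. Moreover, $\delta_0+\pi_i$ agrees with $(\delta_0+h)*\delta_{s_i}$.

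A nonzero element of $\mathcal E$ has fewer than $T$ real zeros, so any $T$ distinct point evaluations span the dual of $\mathcal E$. We can therefore add a small atom to $\pi_i$ and preserve agreement by slightly adjusting $T$ existing atoms. In this way we give the four $\pi_i$ a common finite support $\Sigma\subset[-1/2,1/2]$, keeping them positive and of mass at most $500T\gamma$.

The competitor contains genotypes $00$ and $11$, each with abundance 2 and log-fitness 0. For each $\sigma\in\Sigma$ it also contains a class of further genotypes, of log-fitness $\sigma$, with

$$\sum_ga'_g\boldsymbol b_g=\sum_i\pi_i(\{\sigma\})\,\boldsymbol b_i. \tag{17}$$

We must check that these classes can be made disjoint. After normalization, equation 17 asks for allele 1 to have some frequency $p\in(0,1)$ throughout the first half, and some frequency $q$ throughout the second. Put $u=L/2$ and $v=\lfloor pu\rfloor$. For large $u$ we have $2\le v\le u-3$ in every class.

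For the first half, mix the uniform distribution on the cyclic shifts of a word with $v$ ones and the corresponding distribution for a word with $v+1$ ones. A suitable mixture has frequency $p$ at every position. Independently, take the second half to be all ones with probability $q$ and all zeros otherwise. There are at least $(u-1)/2$ cyclic classes of each weight used. For large $u$, different values of $\sigma$ can thus use different cyclic classes. None of these genotypes is $00$ or $11$.

Since $2\boldsymbol b_{00}+2\boldsymbol b_{11}=\sum_i\boldsymbol b_i$, the unnormalized reads of the competitor at $t_j$ are

$$\sum_i\boldsymbol b_i\int e^{t_j\sigma}d(\delta_0+\pi_i)=\Big(1+\int e^{t_j\sigma}dh\Big)\sum_ie^{s_it_j}\boldsymbol b_i .$$

The scalar factor cancels on normalization, which proves (b).

On $[0,1]$, genotypes $00$ and $11$ each have competitor frequency at least $2/(4+2000T\gamma e^{1/2})>0.46$. Any list containing the competitor has $n\ge100$. Thus the competitor has skew at least $2(0.45)^3>0.18$, while the truth has skew at most $4(0.251)^3+n^{-2}<0.07$. ∎

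## Note 2 | The double-mutant experiment and the entry of new genotypes

### The double mutant has exactly one twin

Shen, Zhao and Liu [1] found that their regularizer made no difference on two experimental datasets, but mattered in a simulation where a double mutant replaces the wild type. Without it, the reconstruction contained two spurious single mutants.

When the two mutations lie in different read segments, theorem 1 applies with $G=d=2$, so $k=2$. The middle fitness class consists of $10$ and $01$. Equation 6 forces their abundances to be equal and $h$ to be proportional to $Z$. There is therefore exactly one twin. If the true frequency of the double mutant is $p$, the twin has frequencies

$$(1-p)^2,\quad p(1-p),\quad p(1-p),\quad p^2 .$$

Its single mutants peak at 25%, and its double mutant has twice the true selection coefficient. So spurious single mutants can fit this experiment exactly, and neither deeper sequencing nor more timepoints can exclude them. By theorem 4, skew does.

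Exchanging the roles of these two populations gives a truth with $\gamma=0$ for which skew selects the wrong answer. We do not know whether distinct fitnesses alone suffice for theorem 4.

### One point mutation calibrates a whole campaign

Suppose that genotypes enter both populations at finitely many times, keep constant fitness, and are never removed. Suppose also that the reads agree throughout the campaign. On each open interval between entries, the two populations are equal or are twins, by analyticity. If the full set of true genotypes has positive gap, theorem 4 gives majorization on every such interval. Intervals with only one true genotype are determined directly by the reads.

Now assume the independence hypothesis of theorem 1, and set $k=1$ where the two populations are equal. On every interval with at least two true genotypes,

$$k=(s'_1-s'_2)/(s_1-s_2),$$

where 1 and 2 are two earliest true genotypes. Thus $k$ is the same on all these intervals. If any true genotype differs from another in only one segment, then $k=1$ on the last interval. The reconstruction is then correct on every interval, without a regularizer.

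## Note 3 | Practical implications and limits

### Proposing genotypes

The guarantee in theorem 7 does not weaken as the list of proposed genotypes grows. This is consistent with the robustness to long lists reported in [1]. The list must contain the truth, and the fitted log-fitnesses must have bounded range.

### Recognizing a false fit

Under the hypothesis of theorem 1, a twin has a recognizable structure. Between each pair of true genotypes it contains recombinants at $k-1$ equally spaced intermediate log-fitnesses, with at least two genotypes tied at each level.

### What is not proved

The theorems concern deterministic selection and global maximizers. They do not treat genetic drift, and they do not show that gradient descent finds the maximizer. Theorem 7 applies to a window without entries. Its constants are far too large to guide a sequencing budget, and our bound on $K$ grows at least exponentially with $T$. We have not shown that the factor $\log_2(1/\lambda)$ in equation 12 is necessary.

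## Note 4 | Comparisons to related results

### Reconstruction from allele frequencies

The closest work is [1], from which we take the model, the regularizer and the double-mutant example. Its lemma 2 concerns the growth of skew along one trajectory. Its identifiability lemmas for short reads concern the fittest genotype, and three known genotypes with known initial frequencies. Our results recover all genotypes, frequencies and fitnesses without knowing the initial state or the number of genotypes.

Illingworth [4] fits related selection models by likelihood. Li and Barton [5] estimate linkage and selection from allele trajectories. Pelizzola and co-workers [6] reconstruct haplotypes by matrix factorization, building on the finite-alphabet identifiability theory of Behr and Munk [7], in which the number of sources is fixed. Multiplicative fitness is classically known to preserve linkage equilibrium [8], and this fact underlies the product twin in theorem 1. We know of no earlier description of all twins, and no earlier recovery guarantee for the skew regularizer.

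### Multichannel blind deconvolution

The unknown normalizer $Z$ plays the role of the unknown source in multichannel blind deconvolution. Eliminating it by cross-multiplication, and then using coprimality, is the method of Xu and co-workers [9]. We use this idea in equation 3 and at the start of the proof of theorem 1.

Mulleti, Lee and Eldar [10] identify coprime filters with at most $G$ spikes on a grid from $2G^2$ suitable Fourier samples per channel. They need no gap, but their competitors must also have at most $G$ spikes. Theorem 7 uses positivity and a gap, and allows arbitrarily many spikes off the grid. The integer factor in theorem 1 comes from a constraint absent in their setting, namely that each genotype occurs only once.

### Minimum entropy and super-resolution

Choosing the most concentrated solution of a deconvolution problem goes back to Wiggins [11]. Donoho [12] justified it for independent random inputs, and Sun and Donoho [13] study a convex formulation for sparse inputs. Convolution with a probability distribution always moves a distribution down in the majorization order. That fact does not give theorem 4, because we do not assume that a twin is related to the truth by a positive convolution factor. The count in lemma 2 avoids the need for one.

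A number of samples proportional to inverse separation is familiar from the super-resolution theory of Candès and Fernandez-Granda [14], where the measurements are calibrated. Here each timepoint has an unknown scale, and the separation is between differences of log-fitnesses. Positive gap is the classical Sidon condition, which also appears in sparse phase retrieval as the absence of collisions [15].
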